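# When Relative Flatness Certifies Generalization: An Activation Dichotomy and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantee for relative flatness assumes that the learned features are representative of unseen data. We determine when this assumption can be dropped for networks with one hidden layer of arbitrary width. Among continuous, piecewise monotone activations, exact relative flatness certifies generalization on every distribution if and only if the activation satisfies a doubling condition. Leaky ReLU, tanh and polynomials satisfy it. ReLU, GELU and the logistic sigmoid do not, and for them equally flat networks can make arbitrary predictions on unseen inputs.

For leaky activations we prove a distribution-free rate that is optimal up to logarithms. It depends on two gauge-invariant quantities, the centered norm and the row diameter of the classifier. In the resulting sample complexity, the input dimension and the number of classes add rather than multiply. It follows that squared loss with an exact flatness penalty learns addition modulo $q$ from $\widetilde O(q)$ examples. Finally, flatness is not necessary for generalization, even after minimizing it over all representations of the predictor.

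## 1 Introduction

Relative flatness weights the curvature of the loss by the scale of a layer (Petzka et al., 2021). Its generalization guarantee has a second hypothesis, *representativeness*: the training features must resemble those of unseen inputs. Since the features are fitted to the same sample, this hypothesis contains much of what one would like to prove.

Han et al. (2025) argued from grokking experiments that relative flatness is necessary for generalization. Opazo (2026) showed that their proxy, also used in the robustness certificate of Walter et al. (2026), changes under a symmetry that fixes the predictor. That paper supplies two invariant replacements, the centered norm and the row diameter of the classifier. It leaves the relation between exact flatness and generalization open.

We study that relation for one hidden layer, with no restriction on the width, the weights or the data distribution. The deciding question is whether a neuron can be nearly silent on the sample and large elsewhere. The paper has three results:

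- **Dichotomy.** Exact relative flatness is a distribution-free certificate precisely for doubling activations (Theorem 3).

- **Certification.** For leaky activations, $\widetilde O((\mathcal B+d\mathcal D)/\gamma^2)$ examples suffice (Theorem 5). Here $\mathcal B$ and $\mathcal D$ are the two invariant scores, $d$ is the input dimension and $\gamma$ is the margin. Neither term can be removed. The converse fails, since some tasks solved by one neuron have no flat solution.

- **Intervention.** With many classes, a nearly minimal value of exact flatness is compatible with chance accuracy on unseen inputs. Stationarity of the flatness-regularized squared loss excludes this failure and gives nearly linear sample complexity for modular addition (Corollary 10).

## 2 Preliminaries

### 2.1 Networks and invariant scores

The sample $S=((x_i,y_i))_{i\le n}$ is drawn independently from a distribution on $\mathbb R^d\times[K]$, with $K\ge2$. Write $\tilde x=(x,1)$. A *network* is a map of any finite width of the form

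$$
f(x)=Wh(x),\qquad h_j(x)=g_j\,\sigma(\theta_j^\top\tilde x),\qquad g_j>0 .
$$

Its margin at $(x,y)$ is $f_y(x)-\max_{k\ne y}f_k(x)$. Let $\operatorname{err}(f)$ be the probability of a nonpositive margin. Let $\widehat{\operatorname{err}}_\gamma(f)$ be the fraction of training margins below $\gamma$.

Let $w_k$ be the rows of $W$, let $W_c$ be $W$ with its mean row subtracted, and put $D_W=\max_{k,l}\lVert w_k-w_l\rVert$. With $p_i=\operatorname{softmax}(f(x_i))$, the exact relative flatness is

$$
\bar\kappa=\frac1n\sum_i\lVert h(x_i)\rVert^2\,
\operatorname{Tr}\!\left(W^\top(\operatorname{Diag}(p_i)-p_ip_i^\top)W\right).
$$

We also use

$$
H_S^2=\frac1n\sum_i\lVert h(x_i)\rVert^2,\qquad
\mathcal B=\lVert W_c\rVert_F^2H_S^2,\qquad
\mathcal D=D_W^2H_S^2 .
$$

The score $\mathcal B$ is the average quotient proxy of Opazo (2026) without its confidence factor. The score $\mathcal D$ comes from the curvature constant in that paper's repaired robustness bound. Both are unchanged by common-row shifts, and $\mathcal D\le2\mathcal B$.

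The gains $g_j$ are only a convenience. Splitting a neuron into $r$ copies affects each score exactly as multiplying its gain by $\sqrt r$ and dividing its outgoing weights by $\sqrt r$. A common factor in the gains cancels. Networks with unit gains therefore realize the same predictors with arbitrarily close scores.

### 2.2 What a certificate must do

Scaling up the logits of any separating network sends $\bar\kappa$ to zero, so flatness must be compared at fixed confidence. For $\nu\in(0,1)$, say that a network *fits* $S$ if $p_i=(1-\nu)e_{y_i}+\nu\mathbf 1/K$ for every $i$. Such a network minimizes label-smoothed cross-entropy, and all its training margins equal

$$
\gamma_\nu=\log\left(1+K(1-\nu)/\nu\right).
$$

The trace in $\bar\kappa$ is the total variance of $w_k$ under $k\sim p_i$. Variance is concave in the distribution, so fitting networks satisfy

$$
\mathcal B\le K\bar\kappa/\nu. \tag{1}
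$$

**Definition.** Flatness *certifies generalization for $\sigma$* if for all $d,K,\nu,\kappa$ and $\epsilon>0$ there is an $n_0$ with the following property. For every distribution and every $n\ge n_0$, with probability at least $1-\epsilon$, every fitting network with $\bar\kappa\le\kappa$ has $\operatorname{err}(f)\le\epsilon$.

Our upper bounds hold for all networks simultaneously. Each therefore remains valid when its score is minimized over all networks with the same predictor.

### 2.3 Relation to prior work

Petzka et al. (2021) obtain the rate $n^{-2/(4+m)}$ in feature dimension $m$, assuming a smooth feature density and locally constant labels. Arora et al. (2021) bound generalization by a related dropout penalty under a distributional condition on the neurons. Vardhan et al. (2026) study the flattest interpolators of multi-index models, and Miyagawa (2026) develops flatness on symmetry quotients. On the negative side, Wen et al. (2023) and Liang et al. (2025) use ReLU neurons that isolate extreme points. Proposition 1 extends their idea, and Theorem 3 shows that it is the only obstruction.

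For multiclass networks, vector contraction (Maurer, 2016; Foster and Rakhlin, 2019) leads to products such as $d\mathcal B$ or $Kd\mathcal D$. On addition modulo $q$, these have the order $q^2$ of the whole table. Mohamadi et al. (2024) obtain $\widetilde O(q^{5/3})$ examples for norm-bounded quadratic classifiers. For sine networks, Huang and Li (2025) obtain $\widetilde O(q)$ at constant width and $\widetilde O(q^2)$ independently of width.

Lemma 2 bounds a real-valued analogue of the star number of Hanneke and Yang (2015). Lemma 4 combines Maurey sampling with multilevel estimation (Giles, 2008), in the spirit of the randomized compression of Daniely and Granot (2019). The reweighting in Theorem 5 is due to Cohen et al. (2015), and we include a short derivation.

## 3 One condition, two outcomes

In this section $\sigma$ is continuous, not identically zero, and monotone on each of finitely many intervals that partition $\mathbb R$. For a compact interval $I$, let $tI$ be its dilation by $t$ about its center. Call $\sigma$ *doubling* if there is a constant $C_\sigma$ such that

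$$
\sup_{2I}|\sigma|\le C_\sigma\sup_I|\sigma|\qquad\text{for every }I. \tag{2}
$$

Polynomials are doubling. So is every function with $|\sigma(t)|\asymp|t|$ or $|\sigma(t)|\asymp\min(|t|,1)$, including leaky ReLU and tanh. The intervals $[-T,0]$ violate (2) for ReLU, GELU, SiLU, ELU and softplus. The intervals $[-3T,-T]$ violate it for the logistic sigmoid.

**Proposition 1 (Without doubling, unseen inputs are free).** Suppose $\sigma$ is not doubling. Let $\mathcal X$ be a finite set in convex position that contains the training inputs. Let $f$ be a network, and let $f':\mathcal X\to\mathbb R^K$ be any map that agrees with $f$ on the training inputs. There are networks equal to $f'$ on $\mathcal X$ whose scores $\bar\kappa,\mathcal B,\mathcal D$ are arbitrarily close to those of $f$.

*Proof.* Choose $\tau>0$ so that each $x\in\mathcal X$ has an affine function $\ell_x$ with $\ell_x(x)=1$ and $0\le\ell_x\le1/(1+\tau)$ on the rest of $\mathcal X$. For every $\eta\in(0,1)$, some interval $I$ satisfies

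$$
\sup_{(1+\tau)I}|\sigma|>\eta^{-1}\sup_I|\sigma|,
$$

since otherwise iteration would give (2). Let $t_0$ be its center, and let $t_1$ attain the left supremum. The function

$$
\phi_x=\sigma\big(t_0+(t_1-t_0)\ell_x\big)/\sigma(t_1)
$$

equals $1$ at $x$ and has modulus at most $\eta$ on the rest of $\mathcal X$.

For small $\eta$ we can therefore write $f'-f=\sum_xv_x\phi_x$ on $\mathcal X$, with $v_x=f'(x)-f(x)+O(\eta)$. If $x$ is a training input, then $v_x=O(\eta)$. Otherwise $\phi_x=O(\eta)$ on the sample. In both cases a suitable gain makes the outgoing weights and the training activations $O(\sqrt\eta)$. Append these neurons to $f$. The training probabilities do not change, and the scores converge as $\eta\to0$. ∎

Call an entry $x_i$ of a finite list *$M$-isolated* if some neuron $\phi$ has $|\phi(x_i)|>M\max_{j\ne i}|\phi(x_j)|$.

**Lemma 2 (With doubling, few points are isolated).** If $\sigma$ is doubling, there are $M$ and $s$, depending only on $\sigma$ and $d$, such that every finite list in $\mathbb R^d$ has at most $s$ entries that are $M$-isolated.

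*Proof.* Take $M=C_\sigma^{\lceil\log_2(4d+8)\rceil}$. For each isolated $x_i$, choose a witness $\sigma\circ\ell_i$ with $\ell_i$ affine, and put $m_i=\max_{j\ne i}|\sigma(\ell_i(x_j))|$.

Color a pair $i<j$ of isolated entries by the two monotone pieces that contain $\ell_i(x_j)$ and $\ell_j(x_i)$. By Ramsey's theorem, it suffices to bound the length of a monochromatic sublist $x_1,\dots,x_N$.

For $1<i<N$, let $I_i^-$ and $I_i^+$ be the convex hulls of $\{\ell_i(x_j):j<i\}$ and $\{\ell_i(x_j):j>i\}$. Each lies in one monotone piece, so $|\sigma|\le m_i$ on both. Let $\rho_i$ be the larger of their lengths, and let $J_i$ be the convex hull of their union.

*Indices with $|J_i|\le4\rho_i$.* The interval $(d+1)J_i$ lies in the $(4d+8)$-fold dilation of the longer of $I_i^\pm$. Doubling gives $|\sigma|\le Mm_i$ there, so $\ell_i(x_i)\notin(d+1)J_i$. Subtract the center of $J_i$ from $\ell_i$. The modulus of the result at $x_i$ is more than $d+1$ times its modulus at any other point of the sublist. Any $d+2$ such indices would give a strictly diagonally dominant matrix of order $d+2$ and rank at most $d+1$. Hence there are at most $d+1$ of them.

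*Even indices with $|J_i|>4\rho_i$.* Transform $\ell_i$ affinely so that $I_i^-\subset[0,1/4]$ and $I_i^+\subset[3/4,1]$. Evaluate it at the odd-indexed points. The resulting vectors lie in the $\ell_\infty$ unit ball of a space of dimension at most $d+1$. The vectors for $i<i'$ differ by at least $1/2$ at $x_{i+1}$. A volume comparison bounds their number by $5^{d+1}$.

Together the two cases bound $N$. ∎

**Theorem 3 (Activation dichotomy).** Flatness certifies generalization for $\sigma$ if and only if $\sigma$ is doubling. Without doubling, it already fails for $d=K=2$.

*Proof.* Suppose $\sigma$ is not doubling. Take the uniform distribution on $2n$ points of a circle, all with the same label. One constant neuron fits every sample, with a flatness $\kappa_0$ independent of $n$. Proposition 1 gives a fitting network with $\bar\kappa\le\kappa_0+1$ that misclassifies every unseen point. Its error is at least $1/2$.

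Now suppose $\sigma$ is doubling, and take $M,s$ from Lemma 2. Write $\lVert\phi\rVert_S^2=n^{-1}\sum_i\phi(x_i)^2$. Form $\lfloor n/m\rfloor$ disjoint blocks of $m\le n$ training inputs. By exchangeability, a fresh input $x$ is $M$-isolated from a given block with probability at most $s/m$. With probability at least $1-2s/m$, it is therefore isolated from at most half of the blocks. In that case

$$
|\phi(x)|\le2M\sqrt m\,\lVert\phi\rVert_S\qquad\text{for every neuron }\phi. \tag{3}
$$

By Markov's inequality, with probability at least $1-\epsilon/2$ over $S$, the inputs that violate (3) have mass at most $4s/(m\epsilon)$.

Consider a fitting network with $\bar\kappa\le\kappa$. Center $W$ and delete the neurons that vanish on $S$. This changes no margin on $S$ or at inputs satisfying (3). By Cauchy–Schwarz and (1), the result can be written as

$$
f=\sum_jv_j\phi_j,\qquad \lVert\phi_j\rVert_S=1,\qquad
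\sum_j\lVert v_j\rVert\le\beta:=\sqrt{K\kappa/\nu}.
$$

Obtain $f_T$ by clipping each $\phi_j$ to $[-T,T]$, where $T\ge2M\sqrt m$. Then $f_T=f$ wherever (3) holds. The sample mean of $\lVert f-f_T\rVert$ is at most $\beta/T$. Hence at most a fraction $4\beta/(\gamma_\nu T)$ of the training margins of $f_T$ are $\gamma_\nu/2$ or less.

A clipped neuron equals $T\,\mathbb E_t\operatorname{sign}(\phi-t)$, with $t$ uniform on $[-T,T]$. The sets $\{\phi>t\}$ are unions of boundedly many slabs, so they have a finite VC dimension $V=V(\sigma,d)$. All coordinates of all the maps $f_T$ thus lie in one sample-independent class of Rademacher complexity $O(\beta T\sqrt{V/n})$.

The multiclass margin bound (Koltchinskii and Panchenko, 2002) states that test error exceeds the empirical error at margin $\gamma$ by at most $O(K^2/\gamma)$ times this complexity, plus a confidence term that vanishes as $n\to\infty$. So, with probability at least $1-\epsilon$, the original network has error at most

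$$
\frac{4s}{m\epsilon}+\frac{4\beta}{\gamma_\nu T}+o_n(1),
$$

uniformly over networks and distributions. Choose $m$, then $T$, then $n_0$. ∎

## 4 From flatness scores to optimal certificates

Call $\sigma$ *$\alpha$-leaky* if it is $1$-Lipschitz and $\alpha|t|\le|\sigma(t)|\le|t|$, where $\alpha>0$. For these activations we determine the rate.

The main difficulty is to avoid paying for the first layer once per class. We approximate the network at many resolutions, using neurons shared by all classes. Coarse resolutions need many neurons, but each has a short description. Fine resolutions need long descriptions, but few neurons.

We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) in the following form. If $\lVert v_1\rVert,\dots,\lVert v_N\rVert\le\rho$, the set $\{(\theta^\top v_i)_i:\lVert\theta\rVert\le\beta\}$ has an $\eta$-net in $\ell_\infty$ of log-cardinality at most

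$$
C\log(2N)\,\beta^2\rho^2/\eta^2. \tag{4}
$$

**Lemma 4 (One cover for all classes).** Fix vectors $\xi_1,\dots,\xi_N$ of norm at most $R$ and numbers $B,D,H>0$ with $RD\ge1$. Consider all arrays

$$
z_{ki}=\sum_jW_{kj}\sqrt{\mu_j}\,\phi_j(i),\qquad \phi_j(i)=\sigma_j(\theta_j^\top\xi_i),
$$

subject to the following conditions:

- $\mu$ is a positive probability vector;
- $\lVert\theta_j\rVert\le1$, and $\sigma_j$ is $1$-Lipschitz with $\sigma_j(0)=0$;
- $\lVert W\rVert_F\le B$, and each row of $W$ has norm at most $D$.

Put $\Lambda=\log(4NKRD)$. There is a set $\mathcal Z$ of arrays with

$$
\log|\mathcal Z|\le C\Lambda^5(R^2D^2+H^2B^2)
$$

such that each $z$ has an approximant $\hat z\in\mathcal Z$ with $|z_{ki}-\hat z_{ki}|\le1/5$ whenever $\sum_j\mu_j\phi_j(i)^2\le H^2$.

*Proof.* Call the entries $(k,i)$ that satisfy the last condition *regular*.

*Resolutions.* For $\delta\le R$, the possible vectors $\phi\in\mathbb R^N$ have a $\delta$-net in $\ell_\infty$ of log-cardinality at most $C\Lambda R^2/\delta^2$. This follows from (4) and the bound $CR/\delta$ on the metric entropy of $1$-Lipschitz functions on $[-R,R]$ that vanish at zero.

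Let $\delta_l=2^{-l}R$ for $0\le l\le l_*:=\lceil\log_2(30RD)\rceil$. Put $\psi_0=0$. For $l\ge1$, obtain $\psi_l$ from a $\delta_l$-net approximant of $\phi$ by zeroing its entries of modulus at most $2\delta_l$. Entrywise, $|\psi_l-\phi|\le\min(3\delta_l,|\phi|)$. The increment $\Delta_l=\psi_l-\psi_{l-1}$ therefore satisfies

$$
|\Delta_l|\le\min(9\delta_l,\,2|\phi|). \tag{5}
$$

It belongs to a fixed set of log-cardinality at most $C\Lambda R^2/\delta_l^2$.

Let $z^l$ be the array obtained from $z$ by replacing each $\phi_j$ with its increment $\Delta_{l,j}$. By Cauchy–Schwarz, $\sum_{l=1}^{l_*}z^l$ is within $3D\delta_{l_*}\le1/10$ of $z$ in every entry.

*Sampling one resolution.* Put $\eta=1/(20l_*)$ and $m=\lceil972D^2\delta_l^2/\eta^2\rceil$. Since $D\delta_l\ge1/60$, we have $m\le CD^2\delta_l^2/\eta^2$. Draw $j_1,\dots,j_m$ independently from $\mu$, and set

$$
\widehat W_{kt}=\frac{W_{kj_t}}{\sqrt{m\mu_{j_t}}},\qquad
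\hat h_i(t)=\frac{\Delta_{l,j_t}(i)}{\sqrt m}.
$$

Then $(\widehat W\hat h_i)_k$ has mean $z^l_{ki}$. By (5), its variance is at most $81D^2\delta_l^2/m\le\eta^2/12$. Also $\mathbb E\lVert\widehat W\rVert_F^2\le B^2$, and $\mathbb E\lVert\hat h_i\rVert^2\le4H^2$ at regular entries. For each regular entry, the following three bounds thus hold together with probability at least $3/4$:

$$
|(\widehat W\hat h_i)_k-z^l_{ki}|\le\eta,\qquad
\lVert\widehat W\rVert_F^2\le12B^2,\qquad
\lVert\hat h_i\rVert^2\le48H^2 .
$$

*Describing the sample.* Record the $m$ sampled increments, which determine every $\hat h_i$. Then apply (4) at scale $\eta$, on the ball $\lVert\widehat W\rVert_F^2\le12B^2$, to the functionals $\widehat W\mapsto(\widehat W\hat h_i)_k$ with $\lVert\hat h_i\rVert^2\le48H^2$. Record a nearest net element, and use the value zero wherever a norm bound fails.

This produces a random array that is $2\eta$-accurate at each regular entry with probability at least $3/4$. It lies in a set that does not depend on $z$, of log-cardinality at most

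$$
C\Lambda\left(\frac{mR^2}{\delta_l^2}+\frac{H^2B^2}{\eta^2}\right)
\le C\Lambda^3(R^2D^2+H^2B^2).
$$

*Combining.* By Hoeffding's inequality, the entrywise median of $O(\Lambda)$ independent copies is $2\eta$-accurate at all regular entries with positive probability. Fix such copies at each of the $l_*=O(\Lambda)$ resolutions, and add the medians. The total error is at most $2\eta l_*+1/10=1/5$. Counting the possible choices gives the stated cardinality. ∎

Define

$$
\mathcal C_\gamma=\frac{\mathcal B+d\mathcal D}{\gamma^2},\qquad L=\log\frac{2nK}{\delta}.
$$

**Theorem 5 (Distribution-free certificate).** Let $\sigma$ be $\alpha$-leaky and $\delta\in(0,1)$. For every distribution on $\mathbb R^d\times[K]$, with probability at least $1-\delta$, all networks and all $\gamma>0$ satisfy

$$
\operatorname{err}(f)\le2\,\widehat{\operatorname{err}}_\gamma(f)
+\frac{CL^{5/2}}{\alpha}\sqrt{\frac{\mathcal C_\gamma}{n}}, \tag{6}
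$$

where $C$ is an absolute constant.

The inputs need not be bounded or have any finite moment. Since $\mathcal B\le K\mathcal D$, we always have $\mathcal C_\gamma\le(K+d)\mathcal D/\gamma^2$.

*Proof.* Rescale $W$ so that $\gamma=1$. We may assume $\widehat{\operatorname{err}}_1(f)<1/2$. A margin is at most $D_W\lVert h(x)\rVert$, so $\mathcal C_1\ge d/2$. For $Q\in\{d,2d,4d,\dots\}$, put

$$
\epsilon=C_0\alpha^{-1}L^{5/2}\sqrt{Q/n},
$$

with $C_0$ a large constant. Only values with $\epsilon\le1$ matter, and there are at most $n$ of them. For each one, it suffices to bound by $\delta/n$ the probability that some network has

$$
0<\mathcal C_1\le Q,\qquad \operatorname{err}(f)>2\,\widehat{\operatorname{err}}_1(f)+6\epsilon .
$$

*Symmetrization.* Draw an independent sample $S'$ of size $n$. Let $e$ count the margins below $1$ in $S$, and let $e'$ count the nonpositive margins in $S'$. By Chebyshev's inequality, a violating network has $e'\ge\frac34n\operatorname{err}(f)$ with conditional probability at least $1/2$. At the cost of a factor $2$, it remains to bound the probability that some network has

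$$
0<\mathcal C_1\le Q,\qquad e'>\tfrac32e+4\epsilon n. \tag{7}
$$

Condition on the $2n$ examples, arranged in $n$ pairs. One member of each pair is assigned to $S$ uniformly at random. For each assignment that admits a network satisfying (7), fix one such witness. There are finitely many witnesses, each with $H_S>0$. Choose $\lambda>0$ so small that all of them satisfy

$$
4\lambda\sum_jg_j^2\lVert\theta_j\rVert^2\le H_S^2/\alpha^2 .
$$

*Whitening.* Put $\tau=(d+1)/(\epsilon n)$. Over $\omega\in(0,1]^{2n}$, minimize

$$
\log\det\Sigma-\tau\sum_i\log\omega_i,\qquad
\Sigma=\lambda I+\frac1n\sum_{i\le2n}\omega_i\tilde x_i\tilde x_i^\top .
$$

The minimum is attained because the objective diverges as any $\omega_i\to0$. Write $\xi_i=\Sigma^{-1/2}\tilde x_i$. The first-order conditions give $\omega_i\lVert\xi_i\rVert^2/n\le\tau$, with equality when $\omega_i<1$. These numbers sum to at most $d+1$. Hence $G=\{i:\omega_i=1\}$ omits at most $\epsilon n$ indices, and

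$$
\lVert\xi_i\rVert^2\le\frac{d+1}{\epsilon}\quad(i\in G),\qquad
\sum_{i\in G}\xi_i\xi_i^\top\preceq nI. \tag{8}
$$

None of these objects depends on the assignment.

We next apply the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite matrices of order $d+1$, each of norm at most $\tau$ and with total mean $\succeq I/2$, is $\succeq I/4$ except with probability $(d+1)e^{-1/(16\tau)}$. It applies to

$$
\lambda\Sigma^{-1}+\frac1n\sum_{i\in S}\omega_i\xi_i\xi_i^\top
$$

after the deterministic term is split into small pieces. On the resulting event, leakiness shows that the witness satisfies

$$
t^2:=\sum_jg_j^2\,\theta_j^\top\Sigma\theta_j
\le4\sum_jg_j^2\Big(\lambda\lVert\theta_j\rVert^2+\frac1n\sum_{i\in S}(\theta_j^\top\tilde x_i)^2\Big)
\le\frac{5H_S^2}{\alpha^2}.
$$

*Covering.* Delete the neurons with $\theta_j=0$ and replace $(W,h)$ by $(tW_c,h/t)$. Margins are unchanged. With $r_j=\lVert\Sigma^{1/2}\theta_j\rVert$, the logits on $G$ have the form in Lemma 4, with unit directions $\Sigma^{1/2}\theta_j/r_j$ and

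$$
\mu_j=g_j^2r_j^2/t^2,\qquad \sigma_j(u)=\sigma(r_ju)/r_j .
$$

Centered rows have norm at most $D_W$, so we may take

$$
B^2=\frac{5Q}{\alpha^2},\qquad D^2=\frac{B^2}{d},\qquad
R^2=\frac{d+1}{\epsilon},\qquad H^2=\frac1\epsilon .
$$

Here $1\le R^2D^2\le n$, so $\Lambda\le CL$. For $C_0$ large,

$$
\log|\mathcal Z|\le\frac{CL^5Q}{\alpha^2\epsilon}\le\frac{\epsilon n}{8}.
$$

By (8), at most $\epsilon n$ indices of $G$ are irregular. Thus some $\hat z\in\mathcal Z$ approximates the margins of the witness within $2/5$ on all but $2\epsilon n$ of the $2n$ examples. Let $T\subset G$ be the set on which $\hat z$ has margin below $1/2$. Then (7) gives

$$
|T\cap S'|-\tfrac32|T\cap S|>\epsilon n. \tag{9}
$$

*Union bound.* For a fixed $T$, let $Y$ be the left side of (9). Each pair contributes a factor at most $1$ to $\mathbb Ee^{Y/4}$, because $e^{1/4}+e^{-3/8}<2$. So (9) has probability at most $e^{-\epsilon n/4}$. The total failure probability is at most

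$$
2(d+1)e^{-\epsilon n/(16(d+1))}+2e^{-\epsilon n/8}.
$$

This is at most $\delta/n$, since $n\ge\epsilon n\ge\epsilon^2n\ge C_0^2L^5d$. ∎

**Corollary 6 (A certificate from curvature alone).** On the event of Theorem 5, every fitting network satisfies

$$
\operatorname{err}(f)\le\frac{CL^{5/2}}{\alpha\gamma_\nu}\sqrt{\frac{dK\bar\kappa}{\nu n}} .
$$

*Proof.* Combine (1), (6) and $\mathcal D\le2\mathcal B$. ∎

### 4.1 The rate and both scores are needed

From now on $\sigma(t)=\max(t,\alpha t)$ with $\alpha\in(0,1)$, and constants may depend on $\alpha$ and $\nu$. Encode a pair $(a,b)\in[q]^2$ as $(e_a,e_b)\in\mathbb R^{2q}$.

**Lemma 7 (Networks from random products).** Let $(u,v,w)$ be a finitely supported random element of $[-1,1]^q\times[-1,1]^q\times\mathbb R^K$. Some network without biases satisfies, on all pairs,

$$
f(a,b)=\mathbb E[u_av_bw],\qquad \lVert h(a,b)\rVert=1,\qquad WW^\top=C\,\mathbb E[ww^\top].
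$$

*Proof.* Independent unbiased rounding makes $u$ and $v$ sign vectors. For signs,

$$
\sum_{s,s'=\pm1}ss'\sigma(su_a+s'v_b)=2(1-\alpha)u_av_b,
\qquad
\sum_{s,s'=\pm1}\sigma(su_a+s'v_b)^2=4(1+\alpha^2).
$$

Use these four neurons for each outcome. Make their gains and outgoing weights proportional to the square root of its probability. ∎

We need two instances.

**Sign tables.** Take any table $Y\in\{\pm1\}^{q\times r}$ with $r\le q$ odd. Let $v$ be a uniform sign vector, and put $u_a=\operatorname{sign}\sum_{b\le r}Y_{ab}v_b$. By symmetry and Khintchine's inequality, $\mathbb E[u_av_b]=\beta_rY_{ab}$ with $\beta_r\ge(2r)^{-1/2}$. So $Y$ can be written into one logit with squared row norm $O(r)$. A constant table costs $O(1)$.

**Modular addition.** We use the familiar Fourier construction (Gromov, 2023). Let $\omega$ be uniform on $(2\pi/q)\{0,\dots,q-1\}$, and let $\varphi,\psi$ be independent and uniform on $\{0,\pi/2\}$. Then

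$$
\mathbf 1[a+b\equiv k \bmod q]
=4\,\mathbb E\big[\cos(\omega a+\varphi)\cos(\omega b+\psi)\cos(\omega k+\varphi+\psi)\big]. \tag{10}
$$

Hence some network outputs $e_{a+b}$ with $\lVert h\rVert=1$ and all row norms $O(1)$.

**Proposition 8 (Matching lower bounds).** Let $d=2q$ with $q\ge3$. In each case below there is a distribution for which, with probability at least $1/2$, some fitting network has the stated properties. The margin is $\gamma=\gamma_\nu$.

1. Let $K=2$, let $r\le q$ be odd, and let $qr\le n\le qr^2$. With $\epsilon=qr/(4n)$, the network has $\operatorname{err}(f)\ge\epsilon/2$ and $\mathcal C_\gamma\le C\epsilon^2n$.
2. Let $K=q^2$ and $n\le q^2/2$. The network has $\operatorname{err}(f)\ge1/2$ and $\mathcal D\le C\gamma^2$.
3. Let the task be addition modulo an odd $q$, with $n\le q^2/2$. The network predicts the same class on every unseen pair. Yet $\mathcal B\le Cq\gamma^2$, and $\bar\kappa$ is within a constant factor of its infimum over fitting networks.

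*Proof.* Concatenating networks adds their logits, their squared feature norms and their squared row norms.

For part 1, spread mass $\epsilon$ uniformly over $[q]\times[r]$ and put the rest at the origin. Give every input label $1$. With probability at least $1/2$, at most $2\epsilon n=qr/2$ examples are pairs. Let $Y_{ab}$ be $1$ on seen pairs and $-1$ on the others.

Make the second logit zero. Make the first the sum of a constant neuron with value $\gamma$ and a bias-free network with table $\gamma(Y-1)$. The latter vanishes at the origin. Multiply its features by $\epsilon^{-1/2}$ and its outgoing weights by $\epsilon^{1/2}$. Then $H_S^2=O(1)$ and $\lVert W\rVert_F^2=O(\gamma^2(1+\epsilon r))$. Since $\epsilon r\ge1/4$, we obtain $\mathcal C_\gamma=O(q\epsilon r)=O(\epsilon^2n)$. Every unseen pair is misclassified.

For part 2, use uniform pairs, each forming its own class. Let $\pi$ be a permutation of the pairs that fixes exactly the seen ones. Apply Lemma 7 with independent uniform sign vectors and $w_{\pi(a,b)}=\gamma u_av_b$. The output at $(a,b)$ is $\gamma e_{\pi(a,b)}$, and all row norms are $O(\gamma)$.

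For part 3, use uniform pairs. Multiply the network from (10) by $\gamma$, and add $2\gamma\,\mathbf 1[(a,b)\text{ is unseen}]$ to logit $0$. Row $0$ has squared norm $O(q\gamma^2)$, the other rows have squared norm $O(\gamma^2)$, and $\lVert h\rVert=O(1)$. With probability at least $1/2$, class $0$ has empirical frequency at most $2/q$. Bounding variances by second moments then gives $\bar\kappa=O(\gamma^2)$.

Conversely, by Cauchy–Schwarz, the $i$th term of $\bar\kappa$ is at least the variance of the logits under $p_i$. For any fitting network this is at least $\nu(1-\nu)\gamma^2/2$. ∎

Part 1 matches the rate in (6). Parts 2 and 3 show that neither $\mathcal B$ nor $d\mathcal D$ can be omitted. Part 3 also shows that the product $dK$ in Corollary 6 is unavoidable. Exact flatness averages over the rows of the classifier, whereas a single row can capture every test prediction.

### 4.2 Flatness is not necessary

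Let $y\in\{\pm1\}$ be uniform, and let $\zeta\in\mathbb R^{d-1}$ be any random vector independent of $y$. Put $\eta=\alpha/(6\sqrt n)$. Take $x=(y,0)$ or $x=(\eta y,\zeta)$ according to an independent fair coin. One neuron reading the first coordinate has zero test error.

**Proposition 9 (Perfect generalization at the sharpness of noise).** With probability at least $1-\delta-2e^{-n/32}$, every network and every $\gamma>0$ with $\widehat{\operatorname{err}}_\gamma(f)=0$ satisfy $\mathcal C_\gamma\ge cn/L^5$.

This is the same lower bound that Theorem 5 imposes on networks that memorize random labels.

*Proof.* Except with probability $2e^{-n/32}$, each of the inputs $(\pm1,0)$ occurs at least $n/8$ times. Then $\lVert h(\pm1,0)\rVert^2\le8H_S^2$. Leakiness and the parallelogram identity give

$$
\sum_jg_j^2\theta_{j1}^2\le8H_S^2/\alpha^2 .
$$

Replace each input $(\eta y,\zeta)$ by $(0,\zeta)$. Each feature vector moves by at most $H_S/(2\sqrt n)$. If $\mathcal C_\gamma\le n$, each margin falls by at most $\gamma/2$, and $H_S$ at most doubles. The network thus separates the modified sample at margin $\gamma/2$, with score at most $16\,\mathcal C_\gamma$.

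Every classifier has error at least $1/4$ on the modified distribution. Applying Theorem 5 to that distribution proves the claim. ∎

## 5 From certificates to training interventions

Proposition 8 shows that a small value of exact flatness cannot certify modular addition, even from $q^2/2$ examples. Training with the penalty can still succeed, because stationarity constrains every row separately.

We use squared loss, as in the grokking model of Gromov (2023). Its Hessian in the logits is the identity, so its exact relative flatness is $\lVert W\rVert_F^2H_S^2$. For $\lambda>0$, define

$$
J(f)=\widehat R(f)+\frac{\lambda}{2K}\lVert W\rVert_F^2H_S^2,
\qquad
\widehat R(f)=\frac1{2n}\sum_i\lVert f(x_i)-e_{y_i}\rVert^2 .
$$

Let $\hat\pi_k$ be the empirical class frequencies, and let $\chi=K\max_k\hat\pi_k$.

**Corollary 10 (Generalization at stationary points).** For every distribution, with probability at least $1-\delta$, every $\lambda>0$ and every network with $\nabla_WJ=0$ satisfy

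$$
\operatorname{err}(f)\le32\,\widehat R(f)+CL^{5/2}\sqrt{\frac{K+\chi d}{\lambda n}}. \tag{11}
$$

For addition modulo $q$ on uniform pairs, take $n\ge q$ and $\lambda=(q/n)^{1/3}$. With probability at least $1-2\delta$, every such network with $J(f)\le2\inf J$ satisfies

$$
\operatorname{err}(f)\le CL^3(q/n)^{1/3}.
$$

*Proof.* Taking the inner product of $\nabla_{w_k}J=0$ with $w_k$ gives

$$
\frac\lambda K\lVert w_k\rVert^2H_S^2
=\frac1n\sum_if_k(x_i)\big(\mathbf 1[y_i=k]-f_k(x_i)\big)
\le\frac{\hat\pi_k}{4}. \tag{12}
$$

Thus $\mathcal B\le K/(4\lambda)$ and $\mathcal D\le\chi/\lambda$. An example with margin below $1/2$ has loss at least $1/16$. Theorem 5 with $\gamma=1/2$ now gives (11).

For modular addition, $K=q$ and $d=2q$. The network from (10) shows that $\inf J\le C\lambda$, so $\widehat R(f)\le C\lambda$. A Chernoff bound gives $\chi\le CL$ with probability at least $1-\delta$. Substitute these estimates into (11). ∎

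The dependence on $q$ is optimal up to logarithms. By (12), a stationary network with $H_S>0$ gives a zero row to every class absent from the sample. For $q\ge4$ and $n\le q/2$, at least half of the classes are therefore tied at every input.

## 6 Limitations and conclusion

The restriction to one hidden layer is essential for last-layer scores. Given any logits $z$, append a layer of leaky ReLU units $\sigma(\pm z_k)$ and recover $z$ with a fixed classifier. The last-layer scores of the new network depend only on its training logits.

Theorem 3 gives no practical rate for general doubling activations. The optimality of Theorem 5 is established in the ranges of Proposition 8, up to logarithms and the dependence on $\alpha$. Corollary 10 concerns squared loss, and it does not show that gradient descent reaches a small objective.

For one hidden layer, representativeness need not be assumed: the activation decides whether flatness alone suffices. For leaky activations, the centered norm measures the cost of fitting the classifier, and the row diameter measures the cost of learning the features.

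## References

- R. Arora, P. Bartlett, P. Mianjy and N. Srebro. Dropout: explicit forms and capacity control. *ICML*, 2021.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.
- D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. Preprint, 2019.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.
- T. Han, L. Adilova, H. Petzka, J. Kleesiek and M. Kamp. Flatness is necessary, neural collapse is not: rethinking generalization via grokking. *NeurIPS*, 2025.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- T. Huang and Z. Li. Provable benefits of sinusoidal activation for modular addition. arXiv:2511.23443, 2025.
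- V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 2002.
- T. Liang, D. Qiao, Y.-X. Wang and R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: the neural shattering phenomenon. *NeurIPS*, 2025.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- T. Miyagawa. Symmetry-quotient flatness and generalization. arXiv:2609.31634, 2026.
- M. A. Mohamadi, Z. Li, L. Wu and D. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. arXiv:2407.12332, 2024.
- V. Opazo. When a flatness proxy is not a function: robustness certificates and training interventions. arXiv:2609.38540, 2026.
- A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS*, 1986.
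- H. Petzka, M. Kamp, L. Adilova, C. Sminchisescu and M. Boley. Relative flatness and generalization. *NeurIPS*, 2021.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- H. Vardhan, H. Taheri and A. Mazumdar. Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.
- N. Walter, L. Adilova, J. Vreeken and M. Kamp. When flatness does (not) guarantee adversarial robustness. 2026.
- K. Wen, Z. Li and T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.
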